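# Oracle estimation in panel models with an arbitrarily overspecified number of groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear and nonlinear fixed effects panel models whose slopes are constant within $G^0$ latent groups. The K-means M-estimator stays consistent when too many groups are fitted, but it splits true groups. We replace hard assignment by a mixture criterion in which each unit's profile objective is multiplied by a number $\tau$. We assume a long panel with independent units, weak serial dependence and light tails, and a smooth objective that identifies each unit and is concave in the fixed effect.

Suppose that $\tau$ is below an explicit threshold and that distinct slopes are at least a large multiple of $\sqrt{\log N/(\tau T)}$ apart. Then, with probability approaching one, the estimator is the same for every fitted number of groups $G\ge G^0$. This includes $G=\infty$, for which the problem is concave. The estimator has exactly $G^0$ groups, classifies every unit correctly, and is exponentially close to the oracle estimator. The number of groups may grow and their shares may vanish.

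The threshold is sharp when the units have a common ratio of score variance to curvature. It equals one for a correctly specified likelihood with boundedly many groups of diverging size. Below the threshold, the EM algorithm started from the unit-by-unit estimates converges to the global maximizer, and for fixed $\tau$ it reaches oracle accuracy in $O(\log N)$ iterations.

**Keywords:** Nonlinear panel, Latent groups, Overspecification, Oracle property, Tempered likelihood, EM algorithm

**JEL classification:** C13, C23, C33, C38

## 1. Introduction

Latent groups allow a panel model to have heterogeneous slopes and still pool information across units; see Lin and Ng (2012), Bonhomme and Manresa (2015) and Su et al. (2016). With $T$ periods, pooling a known group of $N_g$ units reduces the standard error of its slope from order $T^{-1/2}$ to order $(N_gT)^{-1/2}$. The number of groups $G^0$ is rarely known. One would like to fit a generous number $G$ and lose nothing, as Moon and Weidner (2015) show is possible in certain regressions with too many factors.

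Liu, Schick, Shang, Zhang and Zhou (2018), henceforth LSSZZ, pursue this aim for general M-estimation; see also Liu et al. (2020). They show that the K-means estimator is uniformly consistent for any fixed $G\ge G^0$, and that it may split true groups but does not mix them. Their oracle property requires $G=G^0$, and the restriction cannot be removed. When two groups are fitted to a homogeneous Gaussian location model, the centres stay at a distance of order $T^{-1/2}$ from the truth however large $N$ is (Bonhomme and Manresa, 2015, Supplement, Section S3.1). Cytrynbaum (2020) gives nearly matching upper bounds in linear models.

This paper shows that an unpenalized criterion can make overspecification entirely free. We keep the objective function of LSSZZ and replace hard assignment by a mixture with inverse temperature $\tau$. Their criterion is the limit as $\tau\to\infty$. Under the regularity and separation conditions of Section 3, we prove three results.

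First, when $\tau$ is below a threshold, the estimator does not depend on $G$ once $G\ge G^0$. It has exactly $G^0$ distinct slopes, which are exponentially close to the oracle slopes. One may therefore take $G=\infty$, which removes both the selection of $G$ and the nonconcavity of the problem. The result allows a growing number of groups with very unequal sizes. If $\tau=o(1/\log N)$, it allows any partition, including singletons.

Second, the threshold is sharp when the ratio of score variance to curvature is common across units. Above it, one surplus group suffices to produce a spurious slope. For a correctly specified likelihood with boundedly many groups of diverging size, every fixed $\tau<1$ gives the oracle estimator. Every fixed $\tau>1$, with $G>G^0$, gives an error of order at least $T^{-1/2}$ in the estimated distribution of slopes.

Finally, the estimator can be computed without random restarts or a grid. Give each unit its own group and run the EM algorithm. The iterates converge to the global maximizer and approach the oracle slopes at a geometric rate.

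Existing routes to the oracle estimator select $G$ by an information criterion (Su et al., 2016; LSSZZ) or by cross-validation (Li et al., 2022), or merge units by a threshold or fusion penalty (Vogt and Linton, 2017; Wang et al., 2018; Mehrabani, 2023). Nishi (2025) documents the difficulties that small groups create for K-means and information criteria. Akgün and Okui (2026) develop inference conditional on estimated groups that may be spurious. Our criterion has no term that counts groups or measures distances between them. It does contain $\tau$, but in likelihood models with a bounded number of large groups the same value, such as $\tau=1/2$, serves for every model.

The form of the criterion is classical. At $\tau=1$ and $G=\infty$ it is the nonparametric likelihood of Kiefer and Wolfowitz (1956), applied to profile objectives. Tempering, and the critical temperature at which a cluster splits, come from deterministic annealing (Rose et al., 1990; Ueda and Nakano, 1998). Lashkari and Golland (2007) exploit its concavity for clustering. For Gaussian location mixtures, Polyanskiy and Wu (2020) and Han et al. (2026) bound the number of atoms of the untempered estimator, and Serov et al. (2026) study the collapse of fitted means when the variance is overstated. Aragam and Yang (2024) observe numerically that suitably wide kernels give about one atom per well-separated mode. To our knowledge, none of the three results above is available for panel M-estimation.

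The proofs use the optimality condition of Lindsay (1983) and a support certificate in the style of Duval and Peyré (2015). The analysis of EM adapts two further ideas. One is Gaussian integration by parts for overspecified mixtures (Chen et al., 2020; Xu et al., 2024). The other is a gradient inequality on the space of measures (Chizat, 2022).

Section 2 defines the estimator and the algorithm. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix. We report no simulations or empirical results.

**Notation.** We write $|\cdot|$ for the Euclidean or operator norm, $\preceq$ for the positive semidefinite order, and $W_1$ for the Wasserstein distance of order one. Limits are taken as $(N,T)\to\infty$, and "w.p.a.1" means with probability approaching one. The positive constants $c$ and $C$ depend only on the fixed quantities in the assumptions and may change from line to line.

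## 2. Panel Data Model with an Unrestricted Number of Groups

We observe $W_{it}=(X_{it},Y_{it})$ for $i\le N$ and $t\le T$. Let $\psi(w,\beta,\alpha)$ be an objective function, with slope $\beta\in\mathbb K\subset\mathbb R^p$ and individual effect $\alpha\in\mathbb A\subset\mathbb R^{p'}$. Both sets are compact and convex with nonempty interior. Define
$$
\widehat H_i(\beta,\alpha)=\frac1T\sum_{t=1}^T\psi(W_{it},\beta,\alpha),\qquad H_i=E\widehat H_i,
$$
and the profiles $\widehat h_i(\beta)=\max_{\alpha\in\mathbb A}\widehat H_i(\beta,\alpha)$ and $h_i(\beta)=\max_{\alpha\in\mathbb A}H_i(\beta,\alpha)$.

The units form nonrandom groups $\mathcal C_1,\dots,\mathcal C_{G^0}$ with distinct slopes $\beta_g^0$. Unit $i$ has label $g_i^0$ and parameter $\theta_i^0=(\beta^0_{g_i^0},\alpha_i^0)$. Let $N_g$ be the size of $\mathcal C_g$, and put
$$
\pi_g=N_g/N,\qquad n=\min_gN_g,\qquad d=1\wedge\min_{g\ne h}|\beta_g^0-\beta_h^0|.
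$$
The groups, their number, the parameters and the distributions may all change with $(N,T)$. The oracle estimator is
$$
\widetilde\beta_g=\arg\max_{\beta\in\mathbb K}\sum_{i\in\mathcal C_g}\widehat h_i(\beta).
$$

**Example 1.** In the linear model, take $\psi=-(y-x'\beta-\alpha)^2/2$. Unit-specific error variances can be handled by using the Gaussian log likelihood, with $\alpha$ equal to the two natural parameters of $y-x'\beta$.

**Example 2.** In logit, probit and Poisson models, take $\psi$ to be the log likelihood with index $x'\beta+\alpha$. The covariates may include lagged outcomes, subject to Assumption A1 below.

LSSZZ maximize $N^{-1}\sum_i\max_{g\le G}\widehat h_i(\beta_g)$. We instead maximize
$$
L_\tau(\mu)=\frac1N\sum_{i=1}^N\log\int\exp\{\tau T\,\widehat h_i(\beta)\}\,d\mu(\beta)\tag{2.1}
$$
over $\mathcal P_G$, the probability measures on $\mathbb K$ with at most $G$ support points. The class $\mathcal P_\infty$ consists of all probability measures on $\mathbb K$, and $L_\tau$ is concave on it. If $\mu$ has atoms $\beta_1,\dots,\beta_G$, then $L_\tau(\mu)/(\tau T)$ tends to the criterion of LSSZZ as $\tau\to\infty$.

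Given a maximizer $\widehat\mu=\sum_g\widehat w_g\delta_{\widehat\beta_g}$, we classify units by
$$
\widehat g_i=\arg\max_g\ \widehat w_g\exp\{\tau T\,\widehat h_i(\widehat\beta_g)\}.
$$

For computation we use the EM algorithm with $N$ components.

(a) For $j\le N$, set $w_j^{(0)}=1/N$ and $\beta_j^{(0)}\in\arg\max_{\beta\in\mathbb K}\widehat h_j(\beta)$.

(b) At iteration $s$, let $p_{ij}^{(s)}\propto w_j^{(s)}\exp\{\tau T\widehat h_i(\beta_j^{(s)})\}$ with $\sum_jp_{ij}^{(s)}=1$. Update
$$
w_j^{(s+1)}=\frac1N\sum_ip_{ij}^{(s)},\qquad 
\beta_j^{(s+1)}\in\arg\max_{\beta\in\mathbb K}\sum_ip_{ij}^{(s)}\widehat h_i(\beta).
$$

(c) Report $\mu^{(s)}=\sum_jw_j^{(s)}\delta_{\beta_j^{(s)}}$ and the unit slopes $b_i^{(s)}=\sum_jp_{ij}^{(s)}\beta_j^{(s)}$.

Each slope update is a weighted fixed effects fit. It is a concave problem for least squares, logit, probit and Poisson objectives.

## 3. Asymptotic Theory

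### 3.1. Invariance to the Number of Groups and the Oracle Property

**Assumption A1.** *The following hold uniformly in $i$, $N$ and $T$, for some $b_0,b_1>0$.*

*(a) The series $\{W_{it}\}_t$ are independent across $i$. Each is stationary, with strong mixing coefficient at most $C\exp(-cl^{b_0})$ at lag $l$.*

*(b) The function $\psi$ is three times continuously differentiable in $\theta=(\beta,\alpha)$ on a neighbourhood of $\mathbb K\times\mathbb A$. There, $\psi$ and these derivatives are bounded by a function $J(w)$ with $P(J(W_{it})>v)\le C\exp(-cv^{b_1})$.*

*(c) On $\mathbb K\times\mathbb A$ we have $H_i(\theta_i^0)-H_i(\theta)\ge c|\theta-\theta_i^0|^2$. The true slopes are at distance at least $c$ from the boundary of $\mathbb K$.*

*(d) On $\mathbb K\times\mathbb A$ we have $\partial^2_{\alpha\alpha}H_i\preceq-cI$. For every $\beta\in\mathbb K$, the maximizer of $H_i(\beta,\cdot)$ is at distance at least $c$ from the boundary of $\mathbb A$.*

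**Assumption A2.** $(\log N)^{2+2/b_0+2/b_1}=o(T)$.

**Remark 1.** Parts (a) and (c) correspond to the dependence, identification and curvature conditions of LSSZZ. Part (b) extends their tail condition to the second and third derivatives. Part (d) is additional and makes the profile smooth. It holds for least squares, logit, probit and Poisson objectives with bounded covariates and true effects, if $\mathbb A$ is a sufficiently long interval. Assumption A2 is weaker than the rate condition for the information criterion in their Theorem 4.

With derivatives evaluated at the true parameters, define the curvature and the profile score by
$$
A_i=-\nabla^2h_i,\qquad 
U_{it}=\partial_\beta\psi(W_{it},\theta_i^0)-\partial^2_{\beta\alpha}H_i\,(\partial^2_{\alpha\alpha}H_i)^{-1}\partial_\alpha\psi(W_{it},\theta_i^0).
$$
Let $\Omega_i$ be the long-run variance of $U_{it}$. Assumption A1 gives $cI\preceq A_i\preceq CI$ and $\Omega_i\preceq CI$. Fix a constant $\lambda>0$ such that
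$$
\Omega_i\preceq\lambda A_i\quad\text{for all } i,N,T.
$$
If $\psi$ is the correct log density of $Y_{it}$ given $X_{it}$ and the past, the information equality gives $\Omega_i=A_i$, and we take $\lambda=1$.

**Assumption A3.** *The upper limit $\bar\tau>0$ satisfies one of the following.*

*(a) It is fixed, and $\sum_{g}N_g^{1-1/\rho}\to0$ for some $\rho$ with $\bar\tau\lambda<\rho<1$.*

*(b) It satisfies $\bar\tau\log N\to0$. The group sizes are then unrestricted.*

**Remark 2.** If $G^0$ is bounded and $n\to\infty$, however slowly, part (a) says exactly that $\bar\tau\lambda<1$. If $n\ge cN^a$ with $0<a\le1$, it holds whenever $\bar\tau\lambda<a$, whatever the number of groups.

**Theorem 1.** *Suppose Assumptions A1–A3 hold. There are constants $C_*,c_*>0$ such that, w.p.a.1, the following hold simultaneously for all $\tau$ with*
$$
\frac{C_*\log(eN/n)}{Td^2}\le\tau\le\bar\tau.\tag{3.1}
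$$

*(i) The criterion $L_\tau$ has a unique maximizer $\widehat\mu$ over $\mathcal P_\infty$, and $\widehat\mu$ has exactly $G^0$ atoms. Hence $\widehat\mu$ is also the unique maximizer over $\mathcal P_G$ for every $G\ge G^0$.*

*(ii) After relabelling,*
$$
\max_{g}\Big\{\sqrt{\tau T}\,|\widehat\beta_g-\widetilde\beta_g|+\Big|\frac{\widehat w_g}{\pi_g}-1\Big|\Big\}\le\exp(-c_*\tau Td^2).
$$

*(iii) If in addition $\tau Td^2\ge C_*\log N$, then $\widehat g_i=g_i^0$ for every $i$.*

**Corollary 1.** *Suppose Assumptions A1–A3 hold. Let $\tau\le\bar\tau$ and $G\in\{G^0,G^0+1,\dots,\infty\}$, both possibly chosen from the data. If $\tau Td^2\ge C\log(N/\tau)$ w.p.a.1 for a sufficiently large constant $C$, then*
$$
\sqrt{NT}\,\max_g|\widehat\beta_g-\widetilde\beta_g|\xrightarrow{P}0.
$$

**Remark 3.** The estimator inherits any limit distribution of the oracle estimator, including its incidental parameter bias. By Theorem 1(iii), bias corrections computed on the estimated groups agree w.p.a.1 with those computed on the true groups. Thus the inference that LSSZZ obtain for $G=G^0$ becomes available for all $G\ge G^0$ at once.

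**Remark 4.** For fixed $\tau$, the corollary needs a separation of order $\sqrt{\log N/T}$. Exact classification requires this order even in a Gaussian location model with two known centres. If the shares are bounded away from zero, Theorem 1(i) needs only a large multiple of $T^{-1/2}$. The number of groups is then recovered even though a positive fraction of the units may be misclassified.

**Remark 5.** The mechanism is as follows. Moving a little mass from the slope of a group to a point $u/\sqrt{\tau T}$ away changes that group's criterion at a rate close to the group average of
$$
\exp\{-u'(A_i-\tau\Omega_i)u/2\}-1.
$$
This is negative for every $u\neq0$ when $\tau\lambda<1$. A single unit can still gain by forming its own group, which has probability of roughly $N_g^{-1/(\tau\lambda)}$ at most. Assumption A3(a) controls the sum of these probabilities.

### 3.2. Sharpness of the Threshold

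Let $\mu^0=\sum_g\pi_g\delta_{\beta_g^0}$ be the true distribution of slopes.

**Theorem 2.** *Suppose Assumptions A1 and A2 hold, $\sum_gN_g^{1-1/\rho_0}\to0$ for some $\rho_0\in(0,1)$, and $\lambda_{\max}(A_i^{-1}\Omega_i)\ge\underline\lambda>0$ for all $i$. Fix $\tau>0$, and let $Td^2\ge C_\tau\log N$ for a sufficiently large constant $C_\tau$.*

*(i) Suppose $\sum_gN_g^{1-1/\rho}\to\infty$ for some $\rho\in(0,\tau\underline\lambda)$. Then, w.p.a.1, for every $G>G^0$, every maximizer of $L_\tau$ over $\mathcal P_G$ has more than $G^0$ support points.*

*(ii) Suppose $G^0$ is bounded and $\tau\underline\lambda>1$. Then there is $c>0$ such that, w.p.a.1, for every $G>G^0$, every maximizer $\mu$ over $\mathcal P_G$ satisfies $W_1(\mu,\mu^0)\ge cT^{-1/2}$.*

**Remark 6.** Suppose $\lambda_{\max}(A_i^{-1}\Omega_i)=\lambda$ for all $i$, and that
$$
\rho^*=\sup\Big\{\rho\in(0,1):\sum_gN_g^{1-1/\rho}\to0\Big\}
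$$
is positive. Under the separation condition of Theorem 2, the critical value is
$$
\tau^*=\rho^*/\lambda.
$$
Theorem 1 applies to every fixed $\tau<\tau^*$. For $\tau>\tau^*$, choose $\rho^*<\rho_1<\rho<\tau\lambda$. The sum at $\rho_1$ does not tend to zero, and the sum at $\rho$ is larger by a factor of at least $n^{1/\rho_1-1/\rho}\to\infty$. Theorem 2(i) therefore applies along a subsequence. It applies along the whole sequence when $G^0$ is bounded, where $\rho^*=1$, and when all $N_g$ are of order $N^a$, where $\rho^*=a$. We make no claim at $\tau=\tau^*$.

### 3.3. Convergence of the Algorithm

Concavity in $\mu$ does not by itself guarantee that EM succeeds, because (2.1) is not concave in the locations of the atoms. The next theorem gives the guarantee.

**Theorem 3.** *Suppose Assumptions A1–A3 hold. There are constants $C_*,C,c>0$ such that, w.p.a.1, simultaneously for all $\tau\le\bar\tau$ with $\tau Td^2\ge C_*\log N$ and all $s\ge0$,*
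$$
\sqrt{\tau T}\,\max_i|b_i^{(s)}-\widetilde\beta_{g_i^0}|\le N^Ce^{-cs}+e^{-c\tau Td^2}.
$$
*On the same event, $\mu^{(s)}$ converges weakly to $\widehat\mu$ as $s\to\infty$.*

**Remark 7.** Under the conditions of Corollary 1, a sufficiently large multiple of $\log(N/\tau)$ iterations brings every unit within $o_P((NT)^{-1/2})$ of its oracle slope. The algorithm uses no bound on $G^0$ and has no merging or thresholding step.

## 4. Conclusion

In long panels with separated groups, the cost of surplus groups depends on how sharply units are assigned to them. Below an explicit threshold, the tempered criterion returns the same oracle-equivalent estimator for every sufficiently large number of groups, and the most overspecified model is a valid starting point for computing it. Above the threshold, spurious groups appear. The behaviour at the threshold, and models with group-specific time effects, are not covered here.

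## APPENDIX

Section A.1 derives the theorems from three properties of the sample, stated in Lemma A.1. Section A.2 contains the probability estimates behind them.

### A.1. Proofs of main theorems

Write $\mathbb E_g$ for the average over $i\in\mathcal C_g$. Put $S_i=T^{-1/2}\sum_tU_{it}$ and $\chi_i=S_i'A_i^{-1}S_i$.

Rescale slopes by $u=\sqrt{\tau T}\beta$, and set
$$
\mathbb U=\sqrt{\tau T}\,\mathbb K,\qquad u_g=\sqrt{\tau T}\,\widetilde\beta_g,\qquad\Delta=\sqrt{\tau T}\,d.
$$
Let $B_g(R)$ be the closed ball in $\mathbb U$ with centre $u_g$ and radius $R$. For $i\in\mathcal C_g$ define
$$
\ell_i(u)=\tau T\{\widehat h_i(u/\sqrt{\tau T})-\widehat h_i(\widetilde\beta_g)\},\qquad k_i=e^{\ell_i},\qquad z_i=\nabla\ell_i(u_g).
$$
For a finite positive measure $\mu$ on $\mathbb U$, put
$$
m_i(\mu)=\int k_i\,d\mu,\qquad L(\mu)=\frac1N\sum_i\log m_i(\mu),\qquad D_\mu(u)=\frac1N\sum_i\frac{k_i(u)}{m_i(\mu)}.
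$$
The function $L$ equals $L_\tau$ up to an additive constant, and $\int D_\mu\,d\mu=1$.

**Lemma A.1.** *Suppose Assumptions A1–A3 hold. For every $\eta>0$, w.p.a.1, the following hold for all $\tau\le\bar\tau$, all $g$, all $i\in\mathcal C_g$ and all $u\in\mathbb U$. The constants do not depend on $\eta$.*

*(P1) We have $\mathbb E_gz_i=0$, $|z_i|\le C\sqrt{\log N}$ and $|u_g-\sqrt{\tau T}\beta_g^0|\le\eta$. There are numbers $E_i$ with $1\le E_i\le e^{C|z_i|^2}$ such that*
$$
|\nabla^2\ell_i(u)|\le C,\qquad|\nabla^2\ell_i(u)+A_i|\le\frac{C|u-u_g|}{\Delta}+\eta,\qquad k_i(u)\le E_ie^{-c|u-u_g|^2}.
$$

*(P2) For every $a>0$, $\mathbb E_gE_ie^{a|z_i|}\le C_a$.*

*(P3) Let $I$ be uniform on $\mathcal C_g$, and let $\zeta\sim N(0,\tau\Omega_I)$ given $I$. The empirical law of $(z_i,A_i)$ over $\mathcal C_g$ is within $\eta$ of the law of $(\zeta,A_I)$ in bounded Lipschitz distance.*

*Under the hypotheses of Theorem 2, (P1) and (P3) hold for the fixed $\tau$ of that theorem. In that case, w.p.a.1, we also have $\mathbb E_ge^{c|z_i|^2}\le C$ for all $g$, and $z_i=\sqrt\tau S_i+o(1)$ uniformly in $i$.*

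We work on this event. Throughout, $\eta$ is taken small and $C_*$, hence $\Delta$, is taken large, after the other constants have been fixed. In particular $|u_g-u_h|\ge3\Delta/4$ for $g\neq h$. Since $d\le1$, balls of fixed radius about the $u_g$ lie in the interior of $\mathbb U$. Under Assumption A3 there is also a fixed $\vartheta<1$ with $\tau\Omega_i\preceq\vartheta A_i$.

For $i\in\mathcal C_g$ and $j=0,1,2$, (P1) gives
$$
|\nabla^jk_i(u)|\le CE_ie^{|z_i|}e^{-c|u-u_g|^2}\quad\text{on }\mathbb U,\tag{A.1}
$$
$$
|\nabla^jk_i(u)|+1/k_i(u)\le C_Re^{(R+1)|z_i|}\quad\text{on }B_g(R).\tag{A.2}
$$

For a probability measure $\nu$ on $\mathbb U$, define the single-group quantities
$$
D^g_\nu(u)=\mathbb E_g\frac{k_i(u)}{m_i(\nu)},\qquad\Gamma_g(\nu)=-\mathbb E_g\log m_i(\nu),\qquad M_g(\nu)=\int(|u-u_g|^2\wedge1)\,d\nu.
$$
If $\nu(B_g(R))\ge a>0$, then (A.1), (A.2) and (P2) give
$$
\frac1{m_i(\nu)}\le C_{R,a}e^{(R+1)|z_i|},\qquad 
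\mathbb E_g\frac{|\nabla^jk_i(u)|}{m_i(\nu)}\le C_{R,a}e^{-c|u-u_g|^2}.\tag{A.3}
$$

**Lemma A.2.** *Under Assumptions A1–A3, there are constants $r_0\in(0,1]$ and $\kappa,\eta_0>0$ with the following property. If $M=M_g(\nu)\le\eta_0$, then*
$$
\nabla^2D^g_\nu\preceq-\kappa I\ \text{ on }B_g(r_0),\qquad D_\nu^g\le1-\kappa\ \text{ outside }B_g(r_0).
$$
*Moreover, $\bar u=\int_{B_g(r_0)}(u-u_g)\,d\nu$ satisfies $\bar u'\nabla D_\nu^g(u_g)\le CM^{3/2}$.*

*Proof.* Translate so that $u_g=0$. Let
$$
\Phi(u)=E\exp(\zeta'u-u'A_Iu/2)=\mathbb E_g\exp\{-u'(A_i-\tau\Omega_i)u/2\}.\tag{A.4}
$$
The matrices $A_i-\tau\Omega_i$ lie between $cI$ and $CI$. Hence $\Phi(u)\le e^{-c|u|^2}$, and $\nabla^2\Phi\preceq-cI$ on a ball of fixed radius $r_0\le1$.

Take $\eta_0\le1/2$, so that $\nu(B_g(1))\ge1/2$. By (A.3), there is a fixed $R\ge1$ with $D_\nu^g\le1/2$ outside $B_g(R)$. For the first claim it now suffices to make $D_\nu^g-\Phi$ small in $C^2(B_g(R))$.

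By (P1), $\ell_i(u)$ differs from $z_i'u-u'A_iu/2$ by at most $C_R(\Delta^{-1}+\eta)$ in that norm. By (P2), making this replacement changes $D^g_{\delta_0}=\mathbb E_gk_i$ by the same order. The function $\exp(z'u-u'Au/2)$ and its first two $u$-derivatives are locally Lipschitz in $(z,A)$ and grow at most exponentially in $z$, uniformly over $|u|\le R$. Truncating in $z$ by (P2) and applying (P3) shows that $D^g_{\delta_0}-\Phi$ is as small as we wish in $C^2(B_g(R))$.

Next, Taylor's formula on $B_g(r_0)$, together with (A.1) and $\nu(B_g(r_0)^c)\le M/r_0^2$, gives
$$
m_i(\nu)=1+z_i'\bar u+O(ME_ie^{|z_i|}),\qquad|\bar u|\le\sqrt M.\tag{A.5}
$$
By (A.2), (A.3) and (P2), it follows that $D_\nu^g-D_{\delta_0}^g$ is $O(\sqrt M)$ in $C^2(B_g(R))$. This proves the first claim for small $\eta_0$.

Finally, $\mathbb E_gz_i=0$ and (A.5) give
$$
\bar u'\nabla D_\nu^g(0)=\mathbb E_g\frac{z_i'\bar u\,\{1-m_i(\nu)\}}{m_i(\nu)}=-\mathbb E_g\frac{(z_i'\bar u)^2}{m_i(\nu)}+O(M^{3/2}).\qquad\square
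$$

**Lemma A.3.** *Suppose Assumptions A1–A3 and (3.1) hold. Let $\mu=\sum_gw_g\nu_g$, where $w_g/\pi_g\in[1/2,2]$ and $\nu_g$ is a probability measure on $B_g(\Delta/4)$ with $\nu_g(B_g(1))\ge1/2$. For $i\in\mathcal C_g$, define $r_i$ by $m_i(\mu)=w_gm_i(\nu_g)(1+r_i)$. There are constants $c_1,\eta_1>0$ such that the following hold with $\varepsilon=e^{-c_1\Delta^2}$.*

*(a) We have $0\le r_i\le\varepsilon E_ie^{2|z_i|}$.*

*(b) The function $D_\mu-(\pi_g/w_g)D_{\nu_g}^g$ has norm at most $C\varepsilon$ in $C^2(B_g(1))$. It is at most $C\varepsilon$ at every point whose nearest centre is $u_g$.*

*(c) Suppose further that $\mu$ is a finitely supported probability measure, with $M_g(\nu_g)\le\eta_1$ and $|w_g/\pi_g-1|\le\eta_1$ for all $g$. Suppose $D_\mu=1$ at every atom and $\nabla D_\mu=0$ at every atom interior to $\mathbb U$. Then $\mu$ has exactly $G^0$ atoms and is the unique maximizer of $L$ among probability measures.*

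*Proof.* For $i\in\mathcal C_g$ and $h\ne g$, the support of $\nu_h$ is at distance at least $\Delta/2$ from $u_g$. By (P1) and (A.3),
$$
r_i\le C(N/n)E_ie^{2|z_i|}e^{-c\Delta^2}.
$$
Condition (3.1) absorbs the factor $CN/n$, which proves (a).

For (b), write
$$
D_\mu=\sum_h\frac{\pi_h}{w_h}\,\mathbb E_h\frac{k_i}{m_i(\nu_h)(1+r_i)}.
$$
Consider a point whose nearest centre is $u_g$. All other centres are at distance at least $3\Delta/8$ from it. By (A.3) and $G^0\le N/n$, the terms with $h\ne g$ and their first two derivatives sum to $O(\varepsilon)$. Removing the factor $(1+r_i)^{-1}$ from the term $h=g$ can only increase that term. By (a), (A.2), (A.3) and (P2), the removal changes the term by $O(\varepsilon)$ in $C^2(B_g(1))$.

For (c), part (b) and Lemma A.2 show that $D_\mu$ is strictly concave on each $B_g(r_0)$ and is below one outside these balls. All atoms therefore lie in the balls. Each ball contains an atom, and strict concavity allows only one stationary point in it. So there are exactly $G^0$ atoms $v_g$, and $D_\mu\le1$ with equality only at them.

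For any probability measure $\mu'$, the inequality $\log x\le x-1$ gives
$$
L(\mu')-L(\mu)\le\int D_\mu\,d\mu'-1\le0.
$$
Equality forces $\mu'=\sum_gw_g(1+a_g)\delta_{v_g}$ for some numbers $a_g$, and $m_i(\mu')=m_i(\mu)$ for all $i$. Choose $g$ with $|a_g|$ maximal. By (a) and (P2), some $i\in\mathcal C_g$ has $r_i<1$. For this unit, $m_i(\mu')=m_i(\mu)$ implies $|a_g|\le r_i|a_g|$. Hence $\mu'=\mu$. $\square$

**Proof of Theorem 1.** Maximize $L(\mu)-\sum_gw_g$ over the compact family
$$
\mu=\sum_gw_g\delta_{v_g},\qquad v_g\in B_g(1),\qquad w_g/\pi_g\in[1/2,2].
$$
The weights are not required to sum to one. We have $D^g_{\delta_v}(v)=1$ and $\nabla D^g_{\delta_v}(v)=\mathbb E_g\nabla\ell_i(v)$. By Lemma A.3(b), the partial derivatives in $w_g$ and $v_g$ are therefore
$$
D_\mu(v_g)-1=\frac{\pi_g}{w_g}-1+O(\varepsilon),\qquad 
w_g\nabla D_\mu(v_g)=\pi_g\{\mathbb E_g\nabla\ell_i(v_g)+O(\varepsilon)\}.\tag{A.6}
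$$
By (P1),
$$
(v-u_g)'\,\mathbb E_g\nabla\ell_i(v)\le-c|v-u_g|^2\quad\text{on }B_g(1).\tag{A.7}
$$
So the derivatives point strictly inward on the boundary of each constraint, and a maximizer is interior.

At a maximizer, $D_\mu(v_g)=1$ and $\nabla D_\mu(v_g)=0$. The identity $\int D_\mu\,d\mu=1$ then gives $\sum_gw_g=1$. From (A.6) and (A.7),
$$
|w_g/\pi_g-1|+|v_g-u_g|\le C\varepsilon.
$$
Lemma A.3(c) proves (i), and the last display proves (ii) with $c_*=c_1/2$.

By (P1), $E_ie^{2|z_i|}\le N^C$. If $\Delta^2\ge C_*\log N$, Lemma A.3(a) gives $r_i<1$ for every $i$, which proves (iii). $\square$

**Proof of Corollary 1.** The condition on $\tau$ implies (3.1) for large $N$. By Theorem 1(ii), the quantity in question is w.p.a.1 at most $(N/\tau)^{1/2}e^{-c_*\tau Td^2}\le(N/\tau)^{1/2-c_*C}$. This tends to zero when $C$ is large. $\square$

The next two proofs share some notation. In both, $\Delta^2\ge C_*\log N$. By (P1), there is a fixed $K_0$ such that, with $V_g=B_g(K_0\sqrt{\log N})$,
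$$
\ell_i(u)<-\log N\qquad\text{for } i\in\mathcal C_g,\ u\notin V_g.\tag{A.8}
$$
For large $C_*$, the set $V_g$ lies in $B_g(\Delta/4)$ and in the interior of $\mathbb U$.

Call a quantity *negligible* if its absolute value is at most $N^Ce^{-c\Delta^2}$, with constants that depend neither on $C_*$ nor on the iteration of the algorithm. We write $\mathrm{neg}$ for such a quantity. Taking $C_*$ large makes it smaller than any prescribed power of $1/N$. By (P1), $\ell_i\le C\log N$ everywhere. Moreover, for $v,v'\in V_g$,
$$
|\ell_i(v)|\le C\log N\ \ (i\in\mathcal C_g),\qquad 
k_i(v)\big\{1+|v-u_{g_i^0}|+|\nabla\ell_i(v)|+|\ell_i(v')|\big\}=\mathrm{neg}\ \ (i\notin\mathcal C_g).\tag{A.9}
$$

**Proof of Theorem 2.** This proof does not use (P2).

(i) Suppose that $\mu$ maximizes $L$ over $\mathcal P_G$ for some $G>G^0$ and has at most $G^0$ atoms. Moving mass to one new point is feasible, so $D_\mu\le1$ on $\mathbb U$. Since $\int D_\mu\,d\mu=1$, equality holds at the atoms. In particular,
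$$
k_i(u)\le Nm_i(\mu)\qquad\text{for all } i \text{ and } u.\tag{A.10}
$$
Taking $u=u_{g_i^0}$ gives $m_i(\mu)\ge1/N$. By (A.8), each $V_g$ contains an atom, and hence exactly one. Call it $v_g$ and its weight $w_g$.

By (A.9), $m_i(\mu)=w_gk_i(v_g)(1+\mathrm{neg})$ for $i\in\mathcal C_g$. The equations $D_\mu(v_g)=1$ and $\nabla D_\mu(v_g)=0$ now give
$$
w_g=\pi_g(1+\mathrm{neg}),\qquad\mathbb E_g\nabla\ell_i(v_g)=\mathrm{neg}.
$$
By (P1), $\mathbb E_g\ell_i$ is strongly concave on $V_g$ with zero gradient at $u_g$. So $v_g-u_g$ is negligible and $m_i(\mu)\le2\pi_g$. Then (A.10) yields
$$
\max_u\ell_i(u)\le\log(2N_g)\qquad\text{for all } g \text{ and } i\in\mathcal C_g.\tag{A.11}
$$

We show that (A.11) fails w.p.a.1. Choose $\gamma>0$ with $(1+\gamma)^2\rho\le\tau\underline\lambda$, and note that the hypothesis on $\rho_0$ implies $n\to\infty$. Apply Lemma A.5(ii) to the projection of $A_i^{-1/2}U_{it}$ on a leading eigenvector of $A_i^{-1/2}\Omega_iA_i^{-1/2}$. For $i\in\mathcal C_g$ it gives
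$$
P\{\tau\chi_i/2>(1+\gamma)\log N_g\}\ge N_g^{-1/\rho}.
$$
These events are independent, and the sum of their probabilities diverges. So one of them occurs w.p.a.1.

For that unit take $u=u_g+A_i^{-1}z_i$. The corresponding slope is $\beta_g^0+o(1)$. By Lemma A.6 and $z_i=\sqrt\tau S_i+o(1)$,
$$
\ell_i(u)\ge\{1-o(1)\}\,z_i'A_i^{-1}z_i/2\ge(1+\gamma/2)\log N_g.
$$
This contradicts (A.11).

(ii) Let $\widetilde\mu=\sum_h\pi_h\delta_{u_h}$. Then $\pi_{g_i^0}\le m_i(\widetilde\mu)=\pi_{g_i^0}(1+\mathrm{neg})$. Let $g$ be a largest group, so that $\pi_g\ge c$.

Each matrix $\tau\Omega_i-A_i$ is bounded and has an eigenvalue of at least $c$. Using a finite net of the sphere, we find a unit vector $x$ with $x'(\tau\Omega_i-A_i)x\ge c/2$ for a fixed positive fraction of $\mathcal C_g$. Thus the function in (A.4) satisfies $\Phi(Rx)\ge4$ for a fixed $R$. Put $u=u_g+Rx$. By (P1) and (P3), there is a fixed $a$ with
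$$
\mathbb E_g\{k_i(u)\wedge a\}\ge3.
$$
Move a small fixed fraction $t$ of the mass of $\widetilde\mu$ at $u_g$ to $u$. The criterion increases by at least
$$
\pi_g\,\mathbb E_g\log\{1-t+t(k_i(u)\wedge a)\}-\mathrm{neg}\ge c_2>0.
$$
Every maximizer $\mu$ over $\mathcal P_G$ with $G>G^0$ therefore has $L(\mu)-L(\widetilde\mu)\ge c_2$.

If $|z_i|\le b$, then $k_i$ is Lipschitz with a constant $C_b$ by (A.1). For such units,
$$
\log\{m_i(\mu)/m_i(\widetilde\mu)\}\le C_bW_1(\mu,\widetilde\mu)/\pi_{g_i^0}.
$$
For the other units the same logarithm is at most $C|z_i|^2+\log(1/\pi_{g_i^0})$. Since $\mathbb E_he^{c|z_i|^2}\le C$ for all $h$ and $G^0$ is bounded, these units contribute at most $c_2/2$ when $b$ is large. Hence
$$
c_2/2\le C_bG^0W_1(\mu,\widetilde\mu).
$$
Now use $|u_h-\sqrt{\tau T}\beta_h^0|\le\eta$ and return to the original scale. $\square$

The proof of Theorem 3 rests on the following inequality. Put $\phi(x)=x\log x-x+1\ge0$.

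**Lemma A.4.** *Under Assumptions A1–A3, $\Gamma_g(\nu)\ge cM_g(\nu)$ for every $\nu$. For each fixed $\Gamma_0$, there are constants $R\ge1$ and $c,C>0$, depending on $\Gamma_0$, such that $\Gamma_g(\nu)\le\Gamma_0$ implies $D_\nu^g+|\nabla D_\nu^g|\le C$ on $\mathbb U$ and*
$$
\mathcal I_g(\nu):=\int\phi(D_\nu^g)\,d\nu+\int_{B_g(R)}|\nabla D_\nu^g|^2\,d\nu\ \ge\ c\,\Gamma_g(\nu).
$$

*Proof.* Translate so that $u_g=0$, and write $\Gamma$, $M$, $\mathcal I$ for the three quantities at $\nu$.

*Step 1: comparison of $\Gamma$ and $M$.* The function $D_{\delta_0}^g=\mathbb E_gk_i$ has value one and zero gradient at the origin. Lemma A.2 gives $\mathbb E_gk_i(u)\le1-c(|u|^2\wedge1)$. Jensen's inequality then gives $\Gamma\ge cM$.

Conversely, $\mathbb E_g\ell_i(u)\ge-C|u|^2$. If $M\le1/2$, restricting $\nu$ to $B_g(1)$ and using Jensen's inequality gives
$$
\Gamma\le-\log\nu(B_g(1))+CM\le CM.
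$$
Hence $\Gamma\le CM$ whenever $\Gamma\le\Gamma_0$, and it suffices to prove $\mathcal I\ge cM$.

By (P1) and (P2), $\Gamma\le\Gamma_0$ implies $\int e^{-c|u|^2}d\nu\ge c$. So a ball of fixed radius has $\nu$-mass bounded away from zero. By (A.3), $D_\nu^g$ and its gradient are bounded. We may also fix $R\ge1$ such that $\nu(B_g(R))\ge c$ and $D_\nu^g\le1/2$ outside $B_g(R)$.

*Step 2: small $M$.* Let $M\le\eta_0$. Lemma A.2 gives $\nu(B_g(r_0)^c)\le C\mathcal I$, and
$$
\kappa|u|^2\le u'\nabla D_\nu^g(0)-u'\nabla D_\nu^g(u)\quad\text{on }B_g(r_0).
$$
Integrate this inequality over $B_g(r_0)$. The last claim of Lemma A.2 and the Cauchy–Schwarz inequality give
$$
M\le C\big(M^{3/2}+\sqrt{M\mathcal I}+\mathcal I\big).
$$
So there is a constant $\eta_2>0$ such that $M\le\eta_2$ implies $M\le C\mathcal I$.

*Step 3: $M>\eta_2$.* Put $\omega=\nu(B_g(R)^c)$, so that $\omega\le C\mathcal I$. Let $\nu_R$ be $\nu$ conditioned on $B_g(R)$. We have $|m_i(\nu)-m_i(\nu_R)|\le\omega E_i$. By (A.2), (A.3) and (P2), $|\nabla D_\nu^g-\nabla D_{\nu_R}^g|\le C\omega$ on $B_g(R)$. Therefore
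$$
F:=\int u'\nabla D_{\nu_R}^g\,d\nu_R=\mathbb E_g\frac{\int u'\nabla\ell_i(u)\,k_i(u)\,d\nu_R}{\int k_i\,d\nu_R}
$$
satisfies $|F|\le C(\sqrt{\mathcal I}+\mathcal I)$.

Let $\langle\cdot\rangle_{z,A}$ denote expectation over $u$ under the probability measure proportional to $\exp(z'u-u'Au/2)\,d\nu_R(u)$. Uniformly in $\nu_R$, the map
$$
(z,A)\mapsto\langle z'u-u'Au\rangle_{z,A}
$$
is locally Lipschitz and grows at most linearly in $z$. By (P1)–(P3), $F$ differs from $E\langle\zeta'u-u'A_Iu\rangle_{\zeta,A_I}$ by at most a number $\epsilon$. We can make $\epsilon$ as small as we wish through the choice of $\eta$ and $C_*$.

The Jacobian of $z\mapsto\langle u\rangle_{z,A}$ is the covariance matrix of $u$ under the tilted measure. Gaussian integration by parts, conditionally on $I$, gives
$$
E\,\zeta'\langle u\rangle=E\operatorname{tr}\big[\tau\Omega_I\{\langle uu'\rangle-\langle u\rangle\langle u\rangle'\}\big]\le\vartheta\,E\langle u'A_Iu\rangle.
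$$
The density of the tilted measure with respect to $\nu_R$ is at least $ce^{-2R|\zeta|}$. Hence
$$
F\le-(1-\vartheta)E\langle u'A_Iu\rangle+\epsilon\le-c\int|u|^2d\nu_R+\epsilon.
$$
It follows that
$$
M\le\omega+\int|u|^2d\nu_R\le C(\sqrt{\mathcal I}+\mathcal I+\epsilon).
$$
Arrange that $C\epsilon\le\eta_2/2$. Then $M>\eta_2$ forces $\mathcal I\ge c\ge cM$. $\square$

**Proof of Theorem 3.** Write $v_j$ for the rescaled atoms of an iterate $\mu$. Let $\bar w_g=\mu(V_g)$, and let $\nu_g$ be $\mu$ conditioned on $V_g$. We prove by induction that, for a fixed $\Gamma_0$,
$$
\text{all atoms lie in }\textstyle\bigcup_gV_g,\qquad\bar w_g/\pi_g\in[1/2,2],\qquad\Gamma_g(\nu_g)\le\Gamma_0.\tag{A.12}
$$

*Initial value.* The initial atom $v_i$ of a unit $i\in\mathcal C_g$ has $\ell_i(v_i)\ge0$. So it lies in $V_g$, and $\bar w_g=\pi_g$. By (P1), $c|v_i-u_g|^2\le\log E_i$. Jensen's inequality and (P2) give
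$$
\Gamma_g(\nu_g)\le-\int\mathbb E_g\ell_i\,d\nu_g\le C\int|u-u_g|^2d\nu_g\le C.
$$
Let $\Gamma_0$ be this last constant.

*Locations.* Assume (A.12). By (A.9), for $i\in\mathcal C_g$,
$$
m_i(\mu)=\bar w_gm_i(\nu_g)(1+\mathrm{neg})\ge N^{-C}.
$$
The update $v_j^+$ of an atom $v_j\in V_g$ maximizes
$$
Q_j(v)=\frac{\bar w_g}{N_g}\sum_{i=1}^N\frac{k_i(v_j)}{m_i(\mu)}\,\ell_i(v).
$$
The coefficients of the units in $\mathcal C_g$ are at least $N^{-C}$, and the others are negligible. By (A.8) and (A.9), $Q_j\le-N^{-C}$ outside $V_g$, whereas $Q_j(u_g)$ is negligible. Thus $v_j^+\in V_g$. Uniformly on $V_g$ we have $Q_j=q_j+\mathrm{neg}$, where
$$
q_j(v)=\mathbb E_g\frac{k_i(v_j)}{m_i(\nu_g)}\,\ell_i(v).
$$
Consequently,
$$
q_j(v_j^+)\ge\max_{V_g}q_j-\mathrm{neg}.\tag{A.13}
$$

*Weights.* For $v_j\in V_g$, put $a_j=w_j/\bar w_g$ and $D_j=D^g_{\nu_g}(v_j)$. Then $D_j\ge N^{-C}$ and $\sum_ja_jD_j=1$, where the sum runs over the atoms in $V_g$. The new weight is
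$$
w_j^+=w_jD_\mu(v_j)=\pi_ga_jD_j(1+\mathrm{neg}).
$$
Hence
$$
\bar w_g^+=\pi_g(1+\mathrm{neg}),\qquad a_j^+=a_jD_j(1+\mathrm{neg}).\tag{A.14}
$$

*Contraction.* Apply Jensen's inequality to $\log\{m_i(\nu_g^+)/m_i(\nu_g)\}$ with weights $a_jk_i(v_j)/m_i(\nu_g)$, and average over $\mathcal C_g$. This gives
$$
\Gamma_g(\nu_g)-\Gamma_g(\nu_g^+)\ge\sum_ja_j\big\{D_j\log(a_j^+/a_j)+q_j(v_j^+)-q_j(v_j)\big\}.\tag{A.15}
$$
By (A.14), the first terms sum to $\int\phi(D^g_{\nu_g})\,d\nu_g+\mathrm{neg}$. By (A.13), $q_j(v_j^+)-q_j(v_j)\ge-\mathrm{neg}$ for every $j$.

We also have $\nabla q_j(v_j)=\nabla D^g_{\nu_g}(v_j)$ and $|\nabla^2q_j|\le CD_j$, and both are bounded by Lemma A.4. If $v_j\in B_g(R)$, a gradient step with a small fixed step size stays in $V_g$ and raises $q_j$ by at least $c|\nabla D^g_{\nu_g}(v_j)|^2$. By (A.13), the right side of (A.15) is therefore at least $c\,\mathcal I_g(\nu_g)-\mathrm{neg}$. Lemma A.4 gives
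$$
\Gamma_g(\nu_g^+)\le(1-c)\Gamma_g(\nu_g)+\mathrm{neg}.
$$
Together with (A.14), this closes the induction. It also gives
$$
M_g(\nu_g^{(s)})\le C\,\Gamma_g(\nu_g^{(s)})\le Ce^{-cs}+\mathrm{neg}.\tag{A.16}
$$

*Unit slopes.* For $i\in\mathcal C_g$, (A.9) and the Cauchy–Schwarz inequality give
$$
\sqrt{\tau T}\,|b_i^{(s)}-\widetilde\beta_g|\le\sum_jp_{ij}^{(s)}|v_j^{(s)}-u_g|\le N^CM_g(\nu_g^{(s)})^{1/2}+\mathrm{neg}.
$$
With (A.16) and large $C_*$, this is the stated bound.

*The limit.* The Jensen argument behind (A.15), applied to the whole sample, gives
$$
L(\mu^+)-L(\mu)\ge\sum_{j=1}^Nw_j\Big[\phi(D_\mu(v_j))+\max_{v\in\mathbb U}\frac1N\sum_i\frac{k_i(v_j)}{m_i(\mu)}\{\ell_i(v)-\ell_i(v_j)\}\Big].
$$
The right side is a nonnegative continuous function of the weights and locations, which range over a compact set. Since $L$ is bounded, this function vanishes at every limit point of the iterates. At such a point, each atom of positive weight has $D_\mu=1$ and $\nabla D_\mu=0$.

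By (A.12), (A.14) and (A.16), the remaining hypotheses of Lemma A.3(c) hold at the limit point. Its measure is therefore $\widehat\mu$, and so $\mu^{(s)}\to\widehat\mu$. $\square$

### A.2. Proofs of relevant lemmas

We use two classical results besides the standard inequalities.

- *Coupling* (Rio, 2017, Lemma 5.2). Let $X$ be a bounded real variable and $\mathcal A$ a $\sigma$-field, with strong mixing coefficient $\alpha$ between them. Using an independent uniform variable, one can construct a copy $X^*$ of $X$ that is independent of $\mathcal A$ and satisfies $E|X-X^*|\le4\alpha\|X\|_\infty$.
- *Kolmogorov's lower bound* (Stout, 1974, Theorem 5.2.2). For each $\gamma>0$ there are $y_\gamma,a_\gamma>0$ with the following property. Consider a sum of independent centred variables, each bounded by $b$, with total variance one. If $y\ge y_\gamma$ and $yb\le a_\gamma$, the sum exceeds $y$ with probability at least $e^{-(1+\gamma)y^2/2}$.

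Put $\Lambda=\log(NT)$. Assumption A2 implies $\Lambda^{2+2/b_0+2/b_1}=o(T)$.

**Lemma A.5.** *Suppose Assumption A2 holds. Let $\xi_t$ be a centred stationary real sequence satisfying the mixing bound of A1(a) and $P(|\xi_t|>v)\le Ce^{-cv^{b_1}}$. Let $\sigma_\xi^2$ be its long-run variance, and put $Z=T^{-1/2}\sum_{t\le T}\xi_t$. Fix $\sigma,\gamma,B>0$. There are constants $C'$ and $y_0$ such that the following hold uniformly over such sequences, for large $N$ and $T$.*

*(i) If $\sigma_\xi\le\sigma$, then $P(Z>y)\le C'\exp\{-y^2/(2(1+\gamma)\sigma^2)\}$ for $0\le y\le B\sqrt\Lambda$.*

*(ii) If $\sigma_\xi\ge\sigma$, then $P(Z>y)\ge\exp\{-(1+\gamma)y^2/(2\sigma^2)\}$ for $y_0\le y\le B\sqrt\Lambda$.*

*(iii) The bounded Lipschitz distance between the law of $Z$ and $N(0,\sigma_\xi^2)$ tends to zero.*

*Proof.* Fix an integer $K$ and a large constant $B_1$. Truncate $\xi_t$ at $\bar v=(B_1\Lambda)^{1/b_1}$ and recentre it. Divide time into alternating blocks of lengths $Kl$ and $l$, where $l=\lceil(B_1\Lambda)^{1/b_0}\rceil$. Apply the coupling successively to the long block sums, and separately to the short block sums. This gives
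$$
Z=Z_1+Z_2+Z_3.
$$
Each of $Z_1$ and $Z_2$ is a sum of independent centred variables bounded by $2Kl\bar v/\sqrt T=o(\Lambda^{-1/2})$. The remainder $Z_3$ collects the truncation and coupling errors, and $E|Z_3|\le CTe^{-cB_1\Lambda}$. For large $B_1$ this is smaller than any prescribed power of $1/(NT)$.

By Davydov's covariance inequality, the autocovariances of the original and truncated sequences are uniformly summable. The truncation error tends to zero in $L^4$. Hence
$$
\operatorname{Var}Z_1=\frac{K}{K+1}\sigma_\xi^2+o(1),\qquad\operatorname{Var}Z_2\le\frac CK+o(1).
$$
For $\delta\in(0,1)$,
$$
P(Z>y)\le P(Z_1>(1-\delta)y-1)+P(Z_2>\delta y)+E|Z_3|,
$$
$$
P(Z>y)\ge P(Z_1>(1+\delta)y+1)-P(Z_2<-\delta y)-E|Z_3|.
$$
For $y\le B\sqrt\Lambda$, the product of $y$ and the bound on the summands is $o(1)$. Bernstein's inequality therefore gives Gaussian upper bounds for $Z_1$ and $Z_2$, with their variances increased by $o(1)$. Kolmogorov's bound gives the corresponding lower bound for $Z_1$.

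Choose $\delta$ small, then $K$ large, then $B_1$ and $y_0$ large. This proves (i) and (ii). For (iii), apply the Lindeberg theorem to $Z_1$ and then let $K\to\infty$. $\square$

**Lemma A.6.** *Suppose Assumptions A1 and A2 hold. W.p.a.1, every $\widehat h_i$ is twice continuously differentiable and, uniformly in $i$ and $\beta\in\mathbb K$,*
$$
|\widehat h_i(\beta)-h_i(\beta)|=o(1),\qquad|\nabla^2\widehat h_i(\beta)+A_i|\le C|\beta-\beta^0_{g_i^0}|+o(1),
$$
$$
\sqrt T\,\nabla\widehat h_i(\beta^0_{g_i^0})=S_i+o(1),\qquad|S_i|\le C\sqrt{\log N}.
$$

*Proof.* Take a fixed number of functions of $W_{it}$, possibly depending on $i$, each bounded by $CJ$. By Lemma A.5(i) and a union bound, w.p.a.1 their time averages are within $C\sqrt{\log N/T}$ of their means for all $i$. Since $\theta_i^0$ is an interior maximizer of $H_i$, we have $EU_{it}=0$, and the bound on $S_i$ follows.

The same argument applied to $J$ bounds the derivatives of $\widehat H_i$ up to order three. Applied on finite nets of $\mathbb K\times\mathbb A$, it shows that $\widehat H_i-H_i$ and its first two derivatives tend to zero uniformly.

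By A1(d), $\widehat H_i(\beta,\cdot)$ is then strongly concave. It has an interior maximizer $\widehat\alpha_i(\beta)$ that is uniformly close to the population maximizer. By the implicit function theorem,
$$
\nabla\widehat h_i=\partial_\beta\widehat H_i,\qquad
\nabla^2\widehat h_i=\partial^2_{\beta\beta}\widehat H_i-\partial^2_{\beta\alpha}\widehat H_i\,(\partial^2_{\alpha\alpha}\widehat H_i)^{-1}\partial^2_{\alpha\beta}\widehat H_i,
$$
evaluated at $(\beta,\widehat\alpha_i(\beta))$. The same formulas hold for $h_i$, whose Hessian is therefore uniformly Lipschitz. This proves the first line.

At the true slope, strong concavity gives $|\widehat\alpha_i-\alpha_i^0|\le C\sqrt{\log N/T}$. Taylor expansion about $\theta_i^0$ yields
$$
0=\partial_\alpha\widehat H_i(\theta_i^0)+\partial^2_{\alpha\alpha}H_i(\theta_i^0)(\widehat\alpha_i-\alpha_i^0)+O(\log N/T),
$$
$$
\nabla\widehat h_i(\beta^0_{g_i^0})=\partial_\beta\widehat H_i(\theta_i^0)+\partial^2_{\beta\alpha}H_i(\theta_i^0)(\widehat\alpha_i-\alpha_i^0)+O(\log N/T).
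$$
Eliminate $\widehat\alpha_i-\alpha_i^0$ and use $\log N=o(\sqrt T)$. $\square$

**Lemma A.7.** *Suppose Assumptions A1 and A2 hold, and $\sum_gN_g^{1-1/\rho}\to0$ for some $\rho\in(0,1)$.*

*(i) If $t>0$ and $t\lambda<\rho$, then $\max_g\mathbb E_ge^{t\chi_i/2}\le C_t$ w.p.a.1.*

*(ii) Uniformly in $g$, the bounded Lipschitz distance between the empirical law of $(S_i,A_i)$ over $\mathcal C_g$ and the mixture $\mathbb E_g\{N(0,\Omega_i)\otimes\delta_{A_i}\}$ tends to zero in probability.*

*Proof.* (i) Choose $\lambda'>\lambda$ and $\gamma\in(0,1)$ with $t\lambda'=(1-\gamma)\rho$. Every projection of $A_i^{-1/2}U_{it}$ on a unit vector has long-run variance at most $\lambda$. Lemma A.5(i) and a sufficiently fine finite net of the sphere give
$$
P(\chi_i>y)\le Ce^{-y/(2\lambda')}\qquad\text{for }0\le y\le2t^{-1}\log N.
$$
Let $y_g=2(1-\gamma)t^{-1}\log N_g$. The probability that $\chi_i>y_{g_i^0}$ for some $i$ is at most $C\sum_gN_g^{1-1/\rho}\to0$.

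The variables $e^{t\chi_i/2}1\{\chi_i\le y_g\}$, for $i\in\mathcal C_g$, are independent and bounded by $N_g^{1-\gamma}$. Their means are bounded because $t\lambda'<1$. By Bernstein's inequality, their average exceeds its mean by more than one with probability at most
$$
\exp(-cN_g^\gamma)\le CN_g^{1-1/\rho}.
$$
Summing over $g$ proves (i).

(ii) Fix a bounded Lipschitz function $f$. By Lemma A.5(iii) and the Cramér–Wold device, applied along subsequences on which $(A_i,\Omega_i)$ converges, $Ef(S_i,A_i)$ approaches its Gaussian counterpart uniformly in $i$. By Hoeffding's inequality, $\mathbb E_gf(S_i,A_i)$ deviates from its mean by more than $\epsilon$ with probability at most $2e^{-c\epsilon^2N_g}$. The sum of these probabilities over $g$ tends to zero. By (i), the laws concerned are uniformly tight w.p.a.1. So finitely many test functions suffice for any given accuracy. $\square$

**Proof of Lemma A.1.** Fix $\epsilon\in(0,1/4)$. Under A3(a), choose it so that $\bar\tau\lambda/(1-2\epsilon)<\rho$. By Lemma A.6 and A1(c), there is a small fixed $\delta>0$ such that, w.p.a.1, for all $g$ and $i\in\mathcal C_g$,
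$$
\nabla^2\widehat h_i(\beta)\preceq-(1-\epsilon)A_i\qquad\text{if }|\beta-\beta_g^0|\le\delta,
$$
$$
\widehat h_i(\beta)-\widehat h_i(\beta_g^0)\le-c|\beta-\beta_g^0|^2\qquad\text{if }|\beta-\beta_g^0|\ge\delta.
$$
Thus $\widetilde\beta_g$ is unique and interior, so that $\mathbb E_gz_i=0$. Strong concavity and Lemma A.6 give
$$
\sqrt T\,|\widetilde\beta_g-\beta_g^0|+\max_{i\in\mathcal C_g}\big|\sqrt T\,\nabla\widehat h_i(\widetilde\beta_g)-S_i\big|\le C|\mathbb E_gS_i|+o(1)\le C\sqrt{\log N}.\tag{A.17}
$$
In particular $|z_i|\le C\sqrt{\tau\log N}$, and $\widetilde\beta_g-\beta_g^0=o(1)$ uniformly. The Hessian bounds in (P1) follow from Lemma A.6 and $\Delta\le\sqrt{\tau T}$.

Let $x=u-u_g$. If the slope corresponding to $u$ lies in the $\delta$-ball, completing the square gives
$$
\ell_i(u)\le z_i'x-\frac{1-\epsilon}2x'A_ix\le\frac{z_i'A_i^{-1}z_i}{2(1-2\epsilon)}-\frac\epsilon2x'A_ix.
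$$
Otherwise $\ell_i(u)\le-c|x|^2$, because $\widehat h_i(\widetilde\beta_g)-\widehat h_i(\beta_g^0)=o(1)$. So the envelope in (P1) holds with
$$
E_i=\exp\Big\{\frac{z_i'A_i^{-1}z_i}{2(1-2\epsilon)}\Big\}.
$$

Under A3(a), the two parts of Lemma A.7 give $\max_g|\mathbb E_gS_i|=o_P(1)$. The left side of (A.17) is therefore $o_P(1)$, uniformly in $g$. This completes (P1) and gives $z_i=\sqrt\tau\{S_i+o_P(1)\}$, with a remainder that does not depend on $\tau$. Property (P3) follows from Lemma A.7(ii). For (P2), choose $t$ with $\bar\tau/(1-2\epsilon)<t<\rho/\lambda$. Then $E_ie^{a|z_i|}\le C_ae^{t\chi_i/2}$, and Lemma A.7(i) applies.

Under A3(b), (A.17) shows that $z_i$ and $u_g-\sqrt{\tau T}\beta_g^0$ tend to zero uniformly. So does $\tau\Omega_i$. Properties (P1)–(P3) follow directly.

Finally, under the hypotheses of Theorem 2, apply Lemma A.7 with $\rho=\rho_0$ and a small $t$. The arguments for (P1), (P3) and $z_i=\sqrt\tau S_i+o_P(1)$ used only that $\tau$ is bounded, so they remain valid. Lemma A.7(i) gives $\mathbb E_ge^{c|z_i|^2}\le C$. $\square$
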